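# A Gradient Method with a Global Guarantee for Multi-value Electricity Network Expansion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint planning of transmission, generation, and storage under DC power flow, when expanding a line raises both its rating and its susceptance. This problem is nonconvex, and the scalable methods known for it guarantee at most local stationarity. We give a polynomial-time algorithm with a global guarantee for any number of scenarios. It solves one linear program, then runs projected gradient ascent on a sum of log-determinants of reduced networks. Suppose the $n$ nodes lie in the plane, network distances are comparable to geographic ones, lines are priced per MW-km, and line expansion is uncapped. Then the resulting plan loses a factor $O(\log^{3/2} n)$ on total transmission cost and nothing on generation, storage, or dispatch cost. If the planner's objective exceeds the market's cost by at most a factor $\rho$, as with untaxed emissions, the operating term loses a factor $\rho$, and we show that improving this factor is NP-hard. Finally, we show that the worst-case gap of the classical transport relaxation is $\Theta(\log n)$, both on general networks and in the plane.

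## 1 Introduction

A planner can choose how many circuits to build in a corridor, but cannot choose how much power flows through them. Flows obey Kirchhoff's voltage law, so reinforcing one corridor changes the loading of the others, in a different way in each scenario. This feedback makes expansion planning nonconvex even with continuous investments. In a market there is a second difficulty, because the operator dispatches at least cost whatever the planner values.

Degleris, El Gamal, and Rajagopal [1] capture both effects in *multi-value expansion planning* (MEP). They prove, under regularity assumptions, that implicit gradient descent reaches a stationary point. They also compare its output with a convex lower bound, finding gaps of 2% and 33% in their two largest cases. Their analysis leaves open whether any efficient method is always close to the global optimum, and how weak a convex lower bound can be.

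We address both questions. The starting point is that, in the model of [1], a line's rating is proportional to its susceptance. A thermal limit is then a fixed bound on an angle difference, so a dispatch is feasible when its phase angles form a Lipschitz function on the network. The task is to buy an inexpensive network that makes these angles Lipschitz in every scenario at once.

We construct a smooth function of the susceptances such that *every* approximate stationary point has this property. In the plane this gives an $O(\log^{3/2} n)$-approximation for least-cost planning and a $\max\{O(\log^{3/2} n),\rho\}$-approximation for MEP (Theorem 2). The dependence on $\rho$ is optimal unless P = NP (Theorem 5). The transmission factor is within $O(\sqrt{\log n})$ of the best that the transport relaxation can certify (Theorem 4).

## 2 Literature review

**Planning with impedance feedback.** The transport relaxation, which omits the voltage law, goes back to Garver [2]. Large models restore the voltage law by repeatedly updating impedances [3, 4] or by differentiating through the dispatch [1]. Mixed-integer and branch-and-bound methods are exact, but take exponential time in the worst case. Minimizing resistive losses over conductances is convex [5], but does not enforce each line's limit in each scenario. We know of no earlier polynomial-time method with a polylogarithmic guarantee for multi-scenario planning with impedance feedback.

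**Electrical routing.** Schild, Rao, and Srivastava [6] proved that electrical flows are localized on average, and Gurel-Gurevich, Nachmias, and Sachdeva [7] obtained the optimal bound. Goranci et al. [8] used localization to compute good *mixtures* of electrical routings, but a mixture is not a network that can be built. The work closest to ours is [9], which combines [7] with Brouwer's theorem to show that a single electrical routing can be $O(\log n)$-competitive. It leaves efficient construction open. The upper bound in Theorem 4 adapts that fixed-point argument to planning. Our algorithm uses neither the localization theorem nor a fixed point of this kind.

**Other techniques.** The decay estimate behind our algorithm is a discrete Caccioppoli inequality. Its use is modeled on the screening arguments of numerical homogenization [10, 11]. The constants there depend on the contrast of the medium, which in our setting is a decision variable, so we enforce the required Poincaré inequality through linear constraints on the plan. Our lattice example is in the spirit of the lower bounds for planar earth mover's distance [12, 13].

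## 3 Multi-value expansion planning

### 3.1 Dispatch model

Consider a connected graph with $n\ge2$ nodes and $K$ existing or candidate lines. Its incidence matrix $B$ has columns $b_k$. Line $k$ has susceptance $\beta_k\ge0$ and rating $\ell_k\beta_k$, where the constant $\ell_k>0$ is called $f_k^{\max}$ in [1]. We call $\ell_k$ the *length* of the line and write
$$L(\beta)=B\operatorname{diag}(\beta)B^T,\qquad \operatorname{vol}(\beta)=\sum_k\beta_k\ell_k^2 .$$
Absolute values and inequalities of vectors are entrywise.

A *plan* $\eta=(\beta,y)$ consists of susceptances $\beta\ge\beta^{\min}$ and generation and storage capacities $y$ in a polytope $\mathcal Y$. Here $\beta^{\min}\ge0$ is the existing grid. In scenario $s\in\{1,\dots,S\}$ the operator solves
$$
\begin{array}{ll}
\text{minimize} & c_s(x)\\
\text{subject to} & (x,y)\in\mathcal X_s,\\
& p_t(x)=Bf_t,\quad f_t=\operatorname{diag}(\beta)B^T\theta_t,\quad |f_t|\le\operatorname{diag}(\ell)\beta\quad\text{for each period }t .
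\end{array}\tag{1}
$$
The variables are the device schedule $x$, the flows $f_t$, and the angles $\theta_t$. The polytope $\mathcal X_s$ describes generators, loads, and batteries. The injections $p_t$ and the nonnegative cost $c_s$ are affine. This covers the static and dynamic models of [1] without their small regularizer. We let $x_s^*(\eta)$ be an optimal schedule, with ties broken arbitrarily.

### 3.2 Planning problem

The planner values operation through functions $h_s$ and minimizes
$$J(\eta)=\gamma^T\beta+\xi^Ty+\bar h(\eta),\qquad \bar h(\eta)=\frac1S\sum_s h_s(x_s^*(\eta)).\tag{P1}$$
We assume $\xi^Ty\ge0$ on $\mathcal Y$ and set $J=\infty$ if some dispatch is infeasible. The optimal value $J^*$ is assumed finite.

**Assumption 1 (Distance-based line costs).** In suitable units, $\ell_k^2\le\gamma_k\le\sigma\ell_k^2$ for all $k$, where $\sigma$ is a constant.

**Assumption 2 (Bounded dimension).** Let $d$ be the shortest-path metric of the graph with lengths $\ell$. There are a constant $C$ and an integer constant $q\ge2$ such that, for all $R,r>0$, any set of nodes in a ball of radius $R$ with pairwise distances at least $r$ has at most $C(1+R/r)^q$ elements.

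**Assumption 3 (Bounded misalignment).** For a known $\rho\ge1$, we have $c_s\le h_s\le\rho c_s$ on feasible schedules.

Constants in $O(\cdot)$ depend only on $\sigma$, $C$, and $q$.

**Discussion of assumptions.** A circuit of a given design has a fixed rating, a susceptance inversely proportional to its physical length, and a cost proportional to that length. This gives Assumption 1, with $\operatorname{vol}$ measuring MW-km and $\sigma$ absorbing differences among designs. Assumption 2 holds with $q=2$ when $d$ is within a constant factor of distance in the plane. This includes the case where a line may be built between any two nodes. Assumption 3 holds with $\rho=1$ for cost minimization. For emissions weight $w$, it holds with $\rho=1+w\max_i e_i/c_i$, where the maximum is over emitting generators with emissions rate $e_i$ and cost $c_i>0$. It does not cover profit maximization.

Two features of (P1) matter for our results. We impose no upper limit on $\beta$. Also, as in the formulation of [1], the term $\gamma^T\beta$ includes the existing lines. On the other hand, we need no strong convexity, constraint qualification, or strict complementarity.

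## 4 Illustrative example

Take a ring of $n$ lines of unit length. Give one line rating 1 and the others rating $n-1$. Without the voltage law, the ring can move $n$ units between the ends of the weak line. With it, the two routes have equal susceptance, so the weak line receives $n/2$ units.

Scaling up the whole ring until it is feasible multiplies its cost by $n/2$. Raising only the weak line to rating $n$ also works, and adds about a $1/n$ fraction to the cost. So the placement of reinforcement is essential. With many scenarios, a repair for one can cause overloads in another, and the repairs must be chosen together.

## 5 Gradient algorithm with a global guarantee

In this section we first choose capacities without the voltage law. We then compute susceptances that can deliver everything those capacities could.

### 5.1 Transport relaxation

Given a weight $\alpha\ge1$, consider the linear program
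$$
\begin{array}{ll}
\text{minimize} & \alpha\,\ell^Tu+\xi^Ty+(\rho/S)\sum_s c_s(x_s)\\
\text{subject to} & u\ge\operatorname{diag}(\ell)\beta^{\min},\quad y\in\mathcal Y,\quad (x_s,y)\in\mathcal X_s,\\
& p_t(x_s)=Bf_{st},\quad |f_{st}|\le u\quad\text{for all }s,t,
\end{array}\tag{P2}
$$
with variables $u,y,x_s,f_{st}$. Let $J^{\rm lower}$ be its value when $\alpha$ and $\rho$ are replaced by 1. Every feasible plan gives a feasible point with $u=\operatorname{diag}(\ell)\beta$, so $J^{\rm lower}\le J^*$.

**Definition (Carrying).** Susceptances $\beta$ *carry* capacities $u$ if, for every $f$ with $|f|\le u$, there is a $\theta$ with $L(\beta)\theta=Bf$ and $|B^T\theta|\le\ell$.

If $\beta$ carries $u$, then every schedule that is feasible with capacities $u$ in (P2) is feasible in (1). We now fix $u\ge0$ and seek an inexpensive such $\beta$. The case $u=0$ is trivial, so assume $u\ne0$.

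### 5.2 A log-determinant objective

**Backbone.** We use the greedy spanner [14]. Examine the lines in order of increasing length. Keep line $k$ unless the lines already kept join its ends by a path of length at most $2\ell_k$. The result $H$ has $m\le n^2$ lines, and its metric satisfies $d\le d_H\le2d$.

Move each capacity $u_k$ onto a shortest path in $H$ between the ends of $k$, adding up the capacities that share a line. This gives capacities $\hat u$ on $H$ with
$$V:=\ell^T\hat u\le2\ell^Tu .$$
In the rest of the construction, all lines, paths, and distances refer to $H$.

**Scales.** Let $P$ be the least power of two with $P\ge256m^2$, and put
$$\Lambda=5\log_2P+1,\qquad \tau=\tfrac12\,4^{-q}.$$
Let $M$ be the least power of two with $M^2\ge8\Lambda/\tau$. Then $M\ge8$.

For $D\in\{2^j:j\in\mathbb Z\}$, say that line $k$ is *visible at $D$* if $D/P^4\le\ell_k\le PD$. Call $D$ a *scale* if some line is visible at it. Each line is visible at no more than $\Lambda$ scales.

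For each radius $r$, fix a maximal set $N_r$ of nodes with pairwise distances at least $r$. For each node $i$, fix $\pi_r(i)\in N_r$ at distance less than $r$ from $i$.

**Objective.** For each scale $D$ and each $z\in N_D$, the *terminal set* $T(z,D)$ consists of:

- the nodes of $N_{D/M}$ within distance $4D$ of $z$;
- both ends of each line that is visible at $D$, has length at least $D/M$, and has an end within distance $4D$ of $z$.

Let $U(z,D,R)$ be the sum of $\ell_k\hat u_k$ over the lines visible at $D$ that have an end within distance $R$ of $z$. Define
$$w(z,D)=\sum_{t=0}^{\Lambda}\tau^t\,U(z,D,5\cdot4^tD),\qquad W=\sum_{z,D}w(z,D)\,|T(z,D)| .$$
Write $L_{-T}$ for $L(\beta)$ with the rows and columns in $T$ deleted. Fix any node $i_0$ and set
$$\Psi_T(\beta)=\ln\det L_{-\{i_0\}}-\ln\det L_{-T},\qquad \Psi=\sum_{z,D}w(z,D)\,\Psi_{T(z,D)},$$
where an empty determinant equals 1. The function $\Psi_T$ is the log-determinant of the grounded Kron reduction of the network onto $T$.

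**Feasible set.** Let $\nu_i^D(\beta)$ be half the sum of $\beta_k\ell_k^2$ over the lines at node $i$ that are visible at $D$. Fix a shortest path $R(i,D)$ from $i$ to $\pi_{D/M}(i)$. Define a nonnegative matrix $A$ by
$$(A\beta)_k=\sum_D\ \sum_{i:\,k\in R(i,D)}\frac{\nu_i^D(\beta)}{(D/M)\,\ell_k}.$$
Finally, set
$$\kappa=\Big\lceil\sqrt{216\,\Lambda W/V}\,\Big\rceil,\qquad \Gamma=8\kappa V,\qquad \beta_k^0=\frac{\kappa\hat u_k}{\ell_k}+\frac{\kappa V}{m\ell_k^2},$$
$$\mathcal P=\{\beta\in\mathbb R^m:\ \beta\ge\beta^0,\ \ A\beta\le2\Lambda\beta,\ \ \operatorname{vol}(\beta)\le\Gamma\}.$$

**Interpretation as shielding.** By reciprocity, the worst angle difference across a line $e$ is determined by the field of a unit transfer across $e$. The partial derivative $\partial_e\Psi_T$ is the energy of the part of this field that is seen at the terminals $T$. The constraint $A\beta\le2\Lambda\beta$ ties each investment to nearby terminals, which then shield the rest of the field like a Faraday cage. A line with a small partial derivative therefore cannot be overloaded.

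### 5.3 Gradient ascent

We work in the variables $v_k=\beta_k\ell_k^2/\Gamma$ and put $G=64m^2$.

> **Algorithm 1:** *Projected gradient ascent*
>
> **given:** the point $v$ corresponding to $\beta=(I-A/(2\Lambda))^{-1}\beta^0$
>
> **repeat:** $v:=\operatorname{proj}_{\mathcal P}\big(v+\nabla_v\Psi/(GW)\big)$, projecting in the variables $v$
>
> **until:** the last step has Euclidean length at most $1/(4G)$

Call $\hat\beta\in\mathcal P$ *approximately stationary* if
$$\nabla\Psi(\hat\beta)^T(\beta-\hat\beta)\le W\quad\text{for all }\beta\in\mathcal P.\tag{2}$$
We extend $\hat\beta$ by zero to the lines outside $H$.

**Theorem 1 (Stationary points carry the capacities).** *Under Assumption 2, Algorithm 1 reaches an approximately stationary point in $O(m^2\log 2m)$ iterations and in polynomial time. Every approximately stationary $\hat\beta$ has the following properties.*

1. *$\operatorname{vol}(\hat\beta)\le\alpha_0\,\ell^Tu$, where $\alpha_0=O(\log^{1+q/4}n)$ depends only on $n$, $C$, and $q$.*
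2. *Every $\beta\ge0$ with $\ell_k|\beta_k-\hat\beta_k|\le u_k$ on all $K$ lines carries $u$.*

*Proof.* See Appendix A. ∎

The full method solves (P2) with $\alpha=\sigma(\alpha_0+1)$, obtaining capacities $u$ and $\hat y$. It then runs Algorithm 1 and returns $\hat\eta=(\max\{\hat\beta,\beta^{\min}\},\hat y)$.

**Theorem 2 (Global guarantee).** *Under Assumptions 1–3, the plan $\hat\eta$ is computed in polynomial time. For every plan $\eta=(\beta,y)$,*
$$J(\hat\eta)\le\alpha\,\gamma^T\beta+\xi^Ty+\rho\,\bar h(\eta),\qquad \alpha=O(\log^{1+q/4}n).\tag{3}$$
*In particular, $J(\hat\eta)\le\max\{\alpha,\rho\}J^*$, and $\alpha=O(\log^{3/2}n)$ in the plane.*

*Proof.* The returned susceptances exceed $\hat\beta_k$ by at most $\beta_k^{\min}\le u_k/\ell_k$. By Theorem 1 they carry $u$ and cost at most $\sigma(\alpha_0+1)\ell^Tu$. The schedules $x_s$ from (P2) are therefore available to the operator, and
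$$h_s(x_s^*(\hat\eta))\le\rho\,c_s(x_s^*(\hat\eta))\le\rho\,c_s(x_s).$$
So $J(\hat\eta)$ is at most the optimal value of (P2). Any feasible plan $\eta$, with its own dispatch, gives a point of (P2) whose value is at most the right side of (3). ∎

The numbers of scenarios and periods affect only the size of the linear program.

**Integer constraints.** When only existing corridors can be expanded, whole circuits cause no further loss.

**Corollary 3 (Whole circuits).** *Suppose each $\beta_k$ must be an integer multiple of a circuit size, and $\beta_k^{\min}$ is a positive such multiple. Then (3) still holds after the returned susceptances are rounded up. Moreover, the schedules from (P2) remain feasible if any set of lines loses one circuit each.*

*Proof.* Before and after the outages, each susceptance is nonnegative and within $\beta_k^{\min}\le u_k/\ell_k$ of $\hat\beta_k$. So Theorem 1 and the proof of Theorem 2 apply. ∎

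## 6 Relaxation gap and hardness

We next examine the two factors in (3). The first result determines the worst-case cost of the voltage law, and does not need Assumption 2.

**Theorem 4 (Gap of the transport relaxation).** *Under Assumptions 1 and 3,*
$$J^{\rm lower}\le J^*\le\max\{8\sigma\ln n,\ \rho\}\,J^{\rm lower}.$$
*Conversely, for every square $n\ge4$ there is an instance in the plane, with all pairs of nodes as candidates, $\sigma=\rho=1$, and fewer than $2n$ scenarios, for which $J^{\rm lower}>0$ and $J^*\ge\frac{\ln n-3}{192}J^{\rm lower}$.*

*Proof.* See Appendices B.1 and B.2. ∎

In this instance the relaxation builds nothing new. Hence no multiplicative guarantee relative to it can omit the cost of the existing lines.

**Theorem 5 (Cost of misalignment).** *Fix rationals $1\le\rho'<\rho$. It is NP-hard to approximate $J^*$ within a factor $\rho'$ on instances satisfying Assumption 3, even when all devices are at one node.*

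*Proof.* See Appendix B.3. ∎

## 7 Conclusion

Expansion planning with impedance feedback admits a polynomial-time global guarantee that does not depend on the number of scenarios. The voltage law costs a polylogarithmic factor on transmission alone, and a misaligned market costs an unavoidable factor $\rho$ on operation alone.

These are worst-case results with large constants, and we have not tested the method numerically. We have not obtained an efficient $O(\log n)$ guarantee, or a polylogarithmic one without Assumption 2. We also do not know whether a stronger relaxation permits a constant factor when $\rho=1$.

## References

[1] A. Degleris, A. El Gamal, R. Rajagopal. Gradient methods for scalable multi-value electricity network expansion planning. arXiv:2404.01255, 2024.

[2] L. L. Garver. Transmission network estimation using linear programming. *IEEE Trans. Power Apparatus and Systems*, 1970.

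[3] F. Neumann, T. Brown. Heuristics for transmission expansion planning in low-carbon energy system models. arXiv:1907.10548, 2019.

[4] T. Lee, A. Sun. Contingency-aware nodal optimal power investments with high temporal resolution. arXiv:2510.03484, 2025.

[5] J. K. Johnson, M. Chertkov. A majorization-minimization approach to design of power transmission networks. arXiv:1004.2285, 2010.

[6] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. *SODA*, 2018.

[7] O. Gurel-Gurevich, A. Nachmias, S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

[8] G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva, A. R. Sricharan. Electrical flows for polylogarithmic competitive oblivious routing. *ITCS*, 2024.

[9] G. Goranci, M. Henzinger, H. Räcke, A. R. Sricharan. Single electrical routing is an optimal oblivious routing. arXiv:2612.36280, 2026.

[10] A. Målqvist, D. Peterseim. Localization of elliptic multiscale problems. *Math. Comp.*, 2014.

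[11] H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Review*, 2017.

[12] A. Naor, G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.*, 2007.

[13] C. Gartland, M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

[14] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.

[15] I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005.

## Appendix A. Technical results on gradient ascent

### A.1 Definitions

Fix $\beta>0$ on $H$ and write $L=L(\beta)$. The *energy* of a function $g$ on the nodes is $\mathcal E(g)=\sum_k\beta_k(b_k^Tg)^2$.

For a line $e$ of $H$, let $\phi=L^+b_e$ be the potential of a unit transfer across $e$. Its flow is acyclic, so it decomposes into paths between the ends of $e$. By this fact and the maximum principle,
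$$\beta_k|b_k^T\phi|\le1,\qquad \max\phi-\min\phi=b_e^T\phi\le1/\beta_e.\tag{4}$$

For a nonempty node set $T$, let $g_T$ vanish on $T$ and satisfy $Lg_T=b_e$ outside $T$. This is the potential of the same transfer when $T$ is shorted to a single node, so $|g_T|\le1/\beta_e$. If $T$ contains both ends of $e$, then $g_T=0$.

The functions $g_T$ and $\phi-g_T$ are orthogonal in energy. Differentiating the two determinants therefore gives
$$\partial_e\Psi_T=b_e^T\phi-b_e^Tg_T=\mathcal E(\phi)-\mathcal E(g_T)=\mathcal E(\phi-g_T)\ge0.\tag{5}$$
Also $\Psi_T(t\beta)=\Psi_T(\beta)+(|T|-1)\ln t$ for $t>0$, and hence
$$\nabla\Psi(\beta)^T\beta\le W.\tag{6}$$

### A.2 Size of the budget

**Lemma 6.** $\kappa=O(\log^{1+q/4}n)$.

*Proof.* Since $d\le d_H\le2d$, Assumption 2 holds for $d_H$ with a larger constant.

Consider the lines of $H$ with length in $[r,2r)$. We claim that $(i,j)\mapsto(\pi_{r/8}(i),\pi_{r/8}(j))$ is injective on them. Otherwise there are two such lines $k=(i,j)$ and $k'=(i',j')$, with $k'$ examined later, such that $d(i,i')$ and $d(j,j')$ are less than $r/4$. All lines on shortest paths for these two pairs were examined before $k'$. So the ends of $k'$ were already joined by a path of length at most $r/2+\ell_k+r/2\le2\ell_{k'}$, and $k'$ would have been rejected.

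It follows that $O((1+D/r)^q)$ of these lines have an end within $4D$ of $z$. Indeed, there are that many choices for the first net point, and then $O(1)$ choices for the second. Sum over the powers of two $r$ from $D/M$ to $PD$, and add the $O(M^q)$ terminals from $N_{D/M}$. This gives
$$|T(z,D)|=O(M^q+\log P)=O(\Lambda^{q/2}).$$

A line visible at $D$ is counted in $U(z,D,5\cdot4^tD)$ for $O(4^{qt})$ points $z\in N_D$. Since $\tau^t4^{qt}=2^{-t}$ and each line is visible at no more than $\Lambda$ scales, $\sum_{z,D}w(z,D)=O(\Lambda V)$. Thus $W=O(\Lambda^{1+q/2}V)$. The claim follows because $\Lambda=O(\log n)$. ∎

### A.3 Gradient ascent convergence

Each path $R(i,D)$ is shorter than $D/M$. So for $\beta\ge0$,
$$\operatorname{vol}(A\beta)\le\sum_D\sum_i\nu_i^D(\beta)\le\Lambda\operatorname{vol}(\beta).$$
Consequently, if $\beta'\ge\beta^0$ and $\operatorname{vol}(\beta')\le\Gamma/2$, then
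$$\beta'\le\sum_{t\ge0}\Big(\frac{A}{2\Lambda}\Big)^t\beta'\in\mathcal P.\tag{7}$$
Since $\operatorname{vol}(\beta^0)=\Gamma/4$, the starting point of Algorithm 1 is feasible. Every $\beta\in\mathcal P$ satisfies
$$\beta_k\ge\frac{\Gamma}{8m\ell_k^2},\qquad \hat u_k\le\frac{\beta_k\ell_k}{\kappa}\le\beta_k\ell_k.\tag{8}$$

**Lemma 7.** *Algorithm 1 stops after $O(m^2\log2m)$ iterations at a point satisfying (2). It can be implemented in polynomial time.*

*Proof.* The second derivative of $\ln\det L_{-T}$ in the direction $(\beta_kx_k)_k$ is $-\|\Pi\operatorname{diag}(x)\Pi\|_F^2$ for an orthogonal projection $\Pi$. It therefore lies in $[-\|x\|_2^2,0]$, and the second derivative of $\Psi_T$ is at most $\|x\|_2^2$ in absolute value.

By (8), $1/(8m)\le v_k\le1$ on $\mathcal P$. Since the weights sum to at most $W$, the function $F=\Psi/W$ has a $G$-Lipschitz gradient in $v$. By monotonicity and the scaling identity for $\Psi_T$, it varies by at most $\ln(8m)$ on $\mathcal P$.

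A projected step from $v$ to $v^+$ raises $F$ by at least $(G/2)\|v^+-v\|_2^2$. Every step but the last thus gains at least $1/(32G)$, which bounds the number of steps.

Any two feasible points are within distance $\sqrt2$. At the last step, the projection inequality and the Lipschitz bound give, for every feasible $v'$,
$$\nabla F(v^+)^T(v'-v^+)\le2G\|v^+-v\|_2\,\|v'-v^+\|_2\le1/\sqrt2<1 .$$
This implies (2).

There are at most $nm\Lambda$ terminal sets. Each step therefore needs polynomially many linear solves and one convex quadratic program. To control bit lengths, round the argument of the projection to a sufficiently small inverse-polynomial precision. Projection is nonexpansive, and the entries of $\nabla F$ lie in $[0,8m]$ by (5) and (6). So each non-final step still gains at least $1/(64G)$, and the last bound stays below 1. ∎

**Lemma 8.** *At an approximately stationary point, $\partial_e\Psi\le8W\ell_e^2/\Gamma$ for every line $e$ of $H$.*

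*Proof.* Add $\Gamma/(4\ell_e^2)$ to coordinate $e$ of $\beta^0$, and apply (7) to obtain a point $\beta\in\mathcal P$. By (2) and (6), $\nabla\Psi(\hat\beta)^T\beta\le2W$. By (5), the left side is at least $\partial_e\Psi(\hat\beta)\,\Gamma/(4\ell_e^2)$. ∎

### A.4 Shielding

Fix $\beta\in\mathcal P$, a line $e$ of $H$, and one of its ends $o$. Let $\phi=L^+b_e$ and $\zeta=\ell_e^2/\Gamma$. The distance from $o$ to a line means the distance to its nearer end. Let $\mathcal E_R$ be the part of the energy on lines at distance at least $R$ from $o$.

**Lemma 9.** *Let $D$ be a power of two with $\ell_e\le D\le2P^2\ell_e$. Put $z=\pi_D(o)$, $T=T(z,D)$, and $Q=\partial_e\Psi_T$. If $\ell_e\ge D/M$, then $\mathcal E(\phi)=Q$. In all cases,*
$$\mathcal E_{2D}(\phi)\le3(Q+\zeta)+\tau\,\mathcal E_{D/2}(\phi).$$

*Proof.* Line $e$ is visible at $D$, so $D$ is a scale. Write $r=D/M$ and $g=g_T$. If $\ell_e\ge r$, then both ends of $e$ lie in $T$. Then $g=0$, and both claims follow from (5). Assume from now on that $\ell_e<r$.

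*Step 1: a cutoff.* Let $\tilde d(i)$ be the distance from $o$ to $i$ after all lines shorter than $D/P^4$ are given length zero. Since $n/P^4\le1/4$, we have $d_H(o,i)-D/4\le\tilde d(i)\le d_H(o,i)$. Define
$$\chi_i=\min\{1,\max\{0,\ \tilde d(i)/D-3/4\}\}.$$
Then $\chi=0$ within distance $3D/4$ of $o$, and $\chi=1$ at distance $2D$ or more. Moreover $|b_k^T\chi|\le\min\{1,\ell_k/D\}$, and $b_k^T\chi=0$ if $\ell_k<D/P^4$.

We have $(\chi^2g)^TLg=0$, because $g$ vanishes on $T$, $\chi$ vanishes at the ends of $e$, and $Lg$ vanishes elsewhere. Sum the identity
$$(\chi_ig_i-\chi_jg_j)^2=(g_i-g_j)(\chi_i^2g_i-\chi_j^2g_j)+g_ig_j(\chi_i-\chi_j)^2$$
over the lines, with weights $\beta_k$. This gives
$$\mathcal E_{2D}(g)\le\mathcal E(\chi g)=\sum_{k=(i,j)}\beta_k\,g_ig_j(\chi_i-\chi_j)^2.\tag{9}$$

*Step 2: the terms of (9).* A line with $\chi_i\ne\chi_j$ has length at least $D/P^4$. It has an end closer than $2D$ to $o$ and an end farther than $3D/4$. There are three cases.

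- Lines with $\ell_k>PD$ have total susceptance at most $\Gamma/(P\ell_e)^2$. Since $|g|\le1/\beta_e\le8m\ell_e^2/\Gamma$, they contribute at most $64m^2\ell_e^2/(P^2\Gamma)\le\zeta$.
- Lines with $r\le\ell_k\le PD$ are visible and have an end within $3D$ of $z$. Their ends lie in $T$, so they contribute nothing.
- Lines with $\ell_k<r$ are visible and have both ends in $Y=\{i:\ 3D/4-r<d_H(o,i)<2D+r\}$. Since $g_ig_j\le(g_i^2+g_j^2)/2$, they contribute at most $D^{-2}\sum_{i\in Y}\nu_i^Dg_i^2$.

*Step 3: ties to the terminals.* Let $i\in Y$. The node $\pi_r(i)$ is within $3D+2r\le4D$ of $z$, so it lies in $T$ and $g$ vanishes there. By Cauchy–Schwarz,
$$g_i^2\le r\sum_{k\in R(i,D)}(b_k^Tg)^2/\ell_k .$$
The path $R(i,D)$ stays at distance at least $3D/4-2r\ge D/2$ from $o$. The definition of $A$ and the constraint $A\beta\le2\Lambda\beta$ now give
$$\sum_{i\in Y}\nu_i^Dg_i^2\le2\Lambda r^2\,\mathcal E_{D/2}(g).$$
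Since $2\Lambda/M^2\le\tau/4$, we obtain $\mathcal E_{2D}(g)\le\zeta+(\tau/4)\mathcal E_{D/2}(g)$.

Finally, $\mathcal E(\phi-g)=Q$ by (5). Hence $\mathcal E_{2D}(\phi)\le2Q+2\mathcal E_{2D}(g)$ and $\mathcal E_{D/2}(g)\le2Q+2\mathcal E_{D/2}(\phi)$. Combining the last three inequalities proves the lemma. ∎

**Lemma 10.** *If $\beta\in\mathcal P$ is approximately stationary, then for every line $e$ of $H$,*
$$\sum_k\hat u_k\,|b_k^TL^+b_e|\le\ell_e/4 .$$

*Proof.* Let $X$ be the connected component of $o$ in the subgraph of lines of length at most $P\ell_e$. Call a line *relevant* if it belongs to this component and has length at least $\ell_e/P$.

*Step 1: the other lines.* By (8), it is enough to bound the sum of $\beta_k\ell_k|b_k^T\phi|$ over the lines that are not relevant. We use (4) and (8) in each case.

- Lines shorter than $\ell_e/P$ contribute at most $m\ell_e/P$.
- Lines longer than $P\ell_e$ have $\sum\beta_k\ell_k\le\Gamma/(P\ell_e)$, so they contribute at most $8m\ell_e/P$.
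- Each remaining line has both ends outside $X$. A flow path that reaches it must leave $X$ on a line longer than $P\ell_e$. The total flow on such long lines is at most $\Gamma/(P^2\ell_e^2\beta_e)\le8m/P^2$. So the remaining lines contribute at most $8m^2\ell_e/P$.

The total is at most $17m^2\ell_e/P\le\ell_e/8$.

*Step 2: decay of energy.* Let $D_0$ be the power of two in $[\ell_e,2\ell_e)$, and put $D_s=2^sD_0$ for $0\le s\le\bar s=2\log_2P$. Every relevant line is visible at every $D_s$, and lies within distance $nP\ell_e\le D_{\bar s}$ of $o$. Define
$$z_s=\pi_{D_s}(o),\qquad Q_s=\partial_e\Psi_{T(z_s,D_s)},\qquad E_0=\mathcal E(\phi),\qquad E_s=\mathcal E_{2D_s}(\phi)\ \ (s\ge1).$$
For $s\le2$ we have $\ell_e\ge D_s/M$, so Lemma 9 gives $E_s\le Q_s$. For $s\ge3$ it gives $E_s\le3(Q_s+\zeta)+\tau E_{s-2}$. By induction,
$$E_s\le3\sum_{0\le t\le s/2}\tau^t(Q_{s-2t}+\zeta).\tag{10}$$

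*Step 3: the relevant lines.* Split the relevant lines into $\bar s+1\le\Lambda$ shells by their distance from $o$. Shell 0 covers the distances $[0,4D_0)$, and shell $s\ge1$ covers $[2D_s,4D_s)$. The energy on shell $s$ is at most $E_s$.

Let $\mu_s$ be the sum of $\ell_k\hat u_k$ over shell $s$. By (8), $\hat u_k^2/\beta_k\le\ell_k\hat u_k/\kappa$. Apply Cauchy–Schwarz within each shell and then across the shells, and use (10):
$$\Big(\sum_{k\text{ relevant}}\hat u_k|b_k^T\phi|\Big)^2\le\frac\Lambda\kappa\sum_s\mu_sE_s\le\frac{3\Lambda}\kappa\sum_s(Q_s+\zeta)\sum_{t\ge0:\ s+2t\le\bar s}\tau^t\mu_{s+2t}.$$
Each line in shell $s+2t$ is visible at $D_s$ and has an end within $5\cdot4^tD_s$ of $z_s$. The inner sum is therefore at most $w(z_s,D_s)$.

The pairs $(z_s,D_s)$ are distinct. So by (5) and Lemma 8, the right side is at most
$$\frac{3\Lambda}{\kappa}\big(\partial_e\Psi+W\zeta\big)\le\frac{27\Lambda W\ell_e^2}{\kappa\Gamma}=\frac{27\Lambda W\ell_e^2}{8\kappa^2V}\le\frac{\ell_e^2}{64}.$$
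Thus the relevant lines also contribute at most $\ell_e/8$. ∎

### A.5 Proof of Theorem 1

Lemma 7 gives convergence. Property 1 follows from Lemma 6 and the bound $\Gamma\le16\kappa\,\ell^Tu$.

For property 2, give the zero-mean vectors the norm $\|\theta\|=\max_k|b_k^T\theta|/\ell_k$, where the maximum is over all $K$ lines. Let $\hat L=L(\hat\beta)$.

If $|f|\le u$, then rerouting $f$ along the backbone gives a flow $\hat f$ on $H$ with $B\hat f=Bf$ and $|\hat f|\le\hat u$. By Lemma 10, $|b_e^T\hat L^+Bf|\le\ell_e/4$ for every line $e$ of $H$. Since $d_H\le2d$,
$$\|\hat L^+Bf\|\le1/2\quad\text{whenever }|f|\le u.\tag{11}$$

Now let $\ell_k|\beta_k-\hat\beta_k|\le u_k$ for all $k$, fix $f$ with $|f|\le u$, and consider the affine map
$$\theta\mapsto\hat L^+B\big(f-\operatorname{diag}(\beta-\hat\beta)B^T\theta\big).$$
By (11), it is a contraction with factor $1/2$ and maps the unit ball into itself. Its fixed point satisfies $L(\beta)\theta=Bf$ and $|B^T\theta|\le\ell$. ∎

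## Appendix B. Technical results on the gap and hardness

### B.1 Upper bound in Theorem 4

We use the following result of [7], also stated as Lemma 3 of [9].

**Theorem (Localization).** *For a connected graph on $n$ nodes and any $\beta>0$, the matrix with entries $\sqrt{\beta_e\beta_k}\,|b_e^TL(\beta)^+b_k|$ has spectral norm at most $\lambda=2\ln n$.*

Let $u$ attain $J^{\rm lower}$. In this subsection put $V=\ell^Tu$, which we may assume is positive. On all $K$ lines, define
$$\beta_k^0=\frac{\lambda u_k}{\ell_k}+\frac{\lambda V}{K\ell_k^2},\qquad t_e(\beta)=\frac1{\ell_e}\sum_ku_k|b_e^TL(\beta)^+b_k|,\qquad \Phi(\beta)_e=\beta_e^0+\beta_et_e(\beta).$$
The map $\Phi$ is continuous on the compact convex set $\mathcal C=\{\beta\ge\beta^0:\operatorname{vol}(\beta)\le4\lambda V\}$. For $\beta\in\mathcal C$, localization gives
$$\sum_e\ell_e^2\beta_et_e\le\lambda\Big(\sum_e\ell_e^2\beta_e\Big)^{1/2}\Big(\sum_k\frac{u_k^2}{\beta_k}\Big)^{1/2}\le\lambda\sqrt{4\lambda V}\sqrt{V/\lambda}=2\lambda V.$$
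Since $\operatorname{vol}(\beta^0)=2\lambda V$, the map sends $\mathcal C$ into itself.

By Brouwer's theorem, $\Phi$ has a fixed point $\beta$. There $\beta_e(1-t_e)=\beta_e^0>0$, so every $t_e<1$ and $\beta$ carries $u$. Also $\beta\ge\beta^0\ge\beta^{\min}$ and $\gamma^T\beta\le8\sigma V\ln n$. The operating term is bounded as in the proof of Theorem 2. ∎

### B.2 Lower bound in Theorem 4

Take the nodes $\{1,\dots,N\}^2$, with $n=N^2$. Every pair is a candidate line, with Euclidean length $\ell_k$ and $\gamma_k=\ell_k^2$. Lines of unit length have $\beta_k^{\min}=32$, and the others have $\beta_k^{\min}=0$. Define the matrices
$$\Theta_{ij}=-\ln(1+\|i-j\|_\infty),\qquad Z=I-\mathbf 1\mathbf 1^T/n .$$
For each unit line $k$ there is one scenario, with zero operating cost and fixed injections $p^k=Z\Theta b_k$.

*The existing grid is feasible for the relaxation.* Let $i$ be an end of the unit line $k$. Then $|(\Theta b_k)_j|\le2/(1+\|i-j\|_\infty)$. If $j$ is the $t$-th closest node to $i$ in the maximum norm, then
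$$1+\|i-j\|_\infty\ge\sqrt t/2.\tag{12}$$
So the absolute values of the entries of $\Theta b_k$ sum to at most $8\sqrt{|Y|}$ over any node set $Y$. After subtracting the mean, $|\sum_{j\in Y}p_j^k|\le16\sqrt{|Y|}$.

If $|Y|\le n/2$, then at least $\sqrt{|Y|}/2$ unit lines leave $Y$. To see this, assume by symmetry that $Y$ meets at least $\sqrt{|Y|}$ rows. If $Y$ contains no full row, each of these rows has a leaving line. Otherwise $Y$ meets every column and fills at most half of them, which gives at least $N/2$ leaving lines.

By the max-flow min-cut theorem, each $p^k$ can be routed with capacity 32 on the unit lines. Hence $0<J^{\rm lower}\le64n$.

*Every feasible plan is expensive.* Let $\beta$ be feasible and $L=L(\beta)$. If $\beta_e>0$, then $|b_e^TL^+p^k|\le\ell_e$ in every scenario $k$. The vector $b_e$ is a signed sum of at most $\sqrt2\,\ell_e$ incidence vectors of unit lines, and $L^+Z=L^+$. Therefore $|b_e^TL^+\Theta b_e|\le\sqrt2\,\ell_e^2$.

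Multiply by $\beta_e$, sum over $e$, and use $LL^+=Z$:
$$\sqrt2\operatorname{vol}(\beta)\ge\operatorname{tr}(L^+\Theta L)=\operatorname{tr}(\Theta Z)=\frac1n\sum_{i,j}\ln(1+\|i-j\|_\infty).$$
By (12), the last expression is at least $\frac12\ln(n!)-n\ln2\ge\frac n2(\ln n-3)$. Thus $J^*\ge n(\ln n-3)/3$, and the stated bound follows. ∎

### B.3 Proof of Theorem 5

The reduction in [15] gives the following gap. For every $\epsilon>0$ there is an integer $k$ such that, given a $k$-uniform hypergraph with vertex weights $\omega_i\ge0$ summing to 1, it is NP-hard to distinguish these two cases:

- (a) some vertex cover has weight at most $\epsilon$;
- (b) every vertex cover has weight at least $1-\epsilon$.

Fix a rational $\epsilon\in(0,1)$, and let $\delta$ be $\epsilon$ divided by the number of hyperedges. For each vertex $i$, create a generator with capacity $y_i\in[0,1]$, no investment cost, market cost 1, and planner cost $\rho$. There is also a clean generator that costs $1+\epsilon$ in both objectives. Curtailment costs $2\rho/\delta$ in both. Assumption 3 holds.

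There are two kinds of scenario.

- For each hyperedge, the load is $\delta$. Only the generators in that hyperedge are available, and generator $i$ can supply $\delta y_i$.
- For each vertex $i$, the load is $\omega_i$. Generator $i$ can supply $2k\omega_iy_i$, the clean generator can supply the whole load, and no other generator is available.

In case (a), let $y$ be the indicator vector of the cover. The hyperedge scenarios cost the planner $\rho\epsilon$ in total, and the vertex scenarios cost at most $\rho\epsilon+1+\epsilon$. Hence $SJ^*\le1+\epsilon+2\rho\epsilon$.

In case (b), consider any $y$. If its entries sum to at most $1/2$ on some hyperedge, then curtailment in that scenario costs at least $\rho$. Otherwise $\{i:y_i\ge1/(2k)\}$ is a vertex cover. For each $i$ in this cover, the market serves the whole load of scenario $i$ from generator $i$, since it is the cheapest. Either way, $SJ\ge\rho(1-\epsilon)$.

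The ratio of the two bounds exceeds $\rho'$ when $\epsilon$ is small enough. ∎
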